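\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Model Misspecification\\ for Uniformly Stable Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a $\beta$-uniformly stable algorithm learns a model from $n$ samples, and that the true distribution is within KL divergence $\gamma$ of the model. Masiha, Gohari, Yassaee and Aref bounded the resulting increase in excess risk, with a stability term of order $n\beta\sqrt\gamma$. We determine how far this can be improved by any learner that uses $N\ge n$ samples. For losses in $[0,1]$, failure probability $\delta\le1/2$ and $\log(1/\delta)/n\lesssim\gamma\le1$, the worst-case increase is of order
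\[
\min\Big\{1,\ \sqrt\gamma+\frac{n\beta\gamma}{1-n/N+\sqrt\gamma}\Big\}.
\]
Thus the known stability term is optimal at $N=n$, a fixed fraction of extra samples reduces it to $n\beta\gamma$, and further samples do not improve the order. We also find the exact constant when $N/n$ and $\delta$ are fixed, $1/n\ll\gamma\ll1$ and the stability term dominates. Finally, extra samples do not improve the order $n\beta\sqrt\gamma\le1$ for two classes of learners: those that keep the total sensitivity $n\beta$ (for small $\delta$ and $n\gamma\gtrsim\log(n/\delta)$), and those that run in polynomial time (for $n\gamma\ge n^{\Omega(1)}$, assuming one-way functions).
\end{abstract}

\section{Introduction}

A model is \emph{misspecified} when the law of the data lies outside the family for which a learning algorithm has been analysed. For example, suppose that a training procedure has been certified for a family $\cP$ of patient populations, and that a hospital wants to use it on a population that is only close to $\cP$. The hospital may run the procedure unchanged and accept a weaker guarantee. It may also collect more records, or build a new procedure around the certified one. We ask how much of the original guarantee can be recovered in these ways.

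Masiha, Gohari, Yassaee and Aref \cite[Theorem 10]{MGYA} analysed the first option for uniformly stable algorithms \cite{BE}. If each of the $n$ samples affects the loss by at most $\beta$, and the true law is within KL divergence $\gamma$ of $\cP$, their bound on the excess risk contains a term of order $n\beta\sqrt\gamma$. They single out the regime $\beta\asymp n^{-1/2}$, which is typical of regularized convex learning \cite{SSSS}. There the term vanishes only if $\gamma=o(1/n)$, that is, only if $n$ samples cannot detect the misspecification at all. They interpret this as a trade-off between stability and misspecification. In this paper we find the optimal trade-off.

\textbf{The price of misspecification:}
We allow an arbitrary learner with $N\ge n$ samples, and take the worst case over all models and all losses in $[0,1]$. Let $\delta\le1/2$ be the failure probability. For $\log(1/\delta)/n\lesssim\gamma\le1$, Corollary \ref{cor:rate} gives the increase in excess risk up to universal constants. At $N=n$ no learner improves on the order $n\beta\sqrt\gamma$. With one percent more samples this term becomes $O(n\beta\gamma)$, and no sample size improves the order again. For $\beta\asymp n^{-1/2}$ and fixed $\delta$, the tolerable misspecification thus grows from order $1/n$ to order $1/\sqrt n$.

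Theorem \ref{thm:sharp} gives the exact constant when $\delta$ is fixed, $1/n\ll\gamma\ll1$ and the stability term dominates. For $N=\lceil Kn\rceil$ with a fixed $K>1$, the price is asymptotic to $\min\{1,n\beta\gamma/\rho\}$, where $\rho$ is the positive root of $\rho=1-e^{-K\rho}$.

\textbf{Stable and efficient learners:}
The learner that attains these bounds calls the original algorithm exponentially many times in $n\gamma$, and it need not be stable. We show that both efficiency and stability must be given up in general. Suppose that $n\beta\sqrt\gamma\le1$. If $\delta$ is small and $n\gamma\gtrsim\log(n/\delta)$, then $\beta'$-stable learners whose total sensitivity $N\beta'$ is at most $n\beta$ pay order $n\beta\sqrt\gamma$ in the worst case, however large $N$ is (Theorem \ref{thm:stable}). If one-way functions exist and $n\gamma\ge n^{\Omega(1)}$, so do polynomial-time learners (Theorem \ref{thm:crypto}).

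\textbf{Earlier work:}
Besides \cite{MGYA}, the closest work is that of Ben-David, Bie, Kamath and Lechner \cite{BBKL} on density estimation in total variation. They show that learnability does not imply robustness to the removal of probability mass, and that robustness to removal implies general robustness. Their negative result hides the distribution in rare sample points, and our lower bound builds on that idea. Their positive result runs a learner on subsamples and selects among the outputs, as ours does; a related reduction appears in \cite{HKLM}. On a KL ball of radius $\gamma$, however, a reduction in total variation must handle contamination of order $\sqrt\gamma$. Theorem \ref{thm:reduction} shows that, for bounded losses and with five times the samples, robustness to removal of mass $2\gamma$ suffices, at an additive cost $O(\sqrt\gamma)$. Hellinger-robust estimators \cite{BBS} rely on a complexity bound for the model, which we do not assume. The cost of stability in estimation problems is studied in \cite{CLB}.

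Our proofs use several known ideas. Truncated rejection sampling with a known likelihood ratio is analysed by Block and Polyanskiy \cite{BP}. Here the ratio is unknown, so we guess the decisions of the sampler from a random list, as in one-shot channel simulation \cite{HJMR}. The centering in Lemma \ref{lem:val} follows the analysis of stable algorithms in \cite{FV,BKZ}. Planting an encoded cryptographic key in the examples goes back to Decatur, Goldreich and Ron \cite{DGR}.

\textbf{Organization:}
Section \ref{sec:price} defines the problem and gives the upper bound, the lower bound and the exact constant. Section \ref{sec:further} treats stable and efficient learners. Section \ref{sec:proofs} contains the proofs.

\textbf{Notation and preliminaries:}
Logarithms are natural, and all sets and maps are assumed measurable. The letters $c,C$ denote positive universal constants. We write $D(\cdot\|\cdot)$ for the KL divergence, $d(q\|p)$ for its binary version and $d_H$ for the Hamming distance. Throughout, $\delta\in(0,1/2]$ and
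\[
t\triangleq\log(16/\delta),\qquad b(u)\triangleq u+\sqrt{2ut}+t\le2(u+t).
\]
We use the inequalities of Pinsker, Hoeffding and McDiarmid, and the following binomial tail bounds (see \cite{BLM}). If $Y$ is binomial, then
\begin{equation}\label{eq:bin}
\PP\big[Y>b(\E Y)\big]\le e^{-t},\qquad \PP\big[Y<\E Y-\sqrt{2t\,\E Y}\big]\le e^{-t}.
\end{equation}
For $K>1$, let $\rho(K)$ be the unique root in $(0,1)$ of $\rho=1-e^{-K\rho}$. It is continuous in $K$. Since $1/(1-\rho)=e^{K\rho}>1+K\rho$, we have
\begin{equation}\label{eq:rho}
\rho(K)>1-1/K.
\end{equation}

\section{The price of model misspecification}\label{sec:price}

\subsection{Problem Definition}

A learning problem consists of an instance space $\cZ$, a hypothesis space $\cW$, a non-negative loss $\ell(w,z)$ and a model $\cP$, which is a family of distributions on $\cZ$. The risk and the excess risk of $w$ under $\mu$ are
\[
L_\mu(w)\triangleq\E_{Z\sim\mu}\,\ell(w,Z),\qquad \cE_\mu(w)\triangleq L_\mu(w)-\inf_{w'\in\cW}L_\mu(w').
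\]
An algorithm maps a sample and an independent random seed to a hypothesis. Its guarantee on $\cP$ with $n$ samples is
\[
\epsilon(\A,\cP,n,\delta)\triangleq\inf\big\{x:\ \PP_{S\sim\mu^{\otimes n}}[\cE_\mu(\A(S))>x]\le\delta\ \text{ for all }\mu\in\cP\big\}.
\]
As in \cite{MGYA}, misspecification means that both the training data and the test data come from a member of
\[
\cP_\gamma\triangleq\{\mu':\ D(\mu'\|\mu)\le\gamma\text{ for some }\mu\in\cP\}.
\]
We use the stability notion of \cite{MGYA}, with equal coefficients.

\begin{definition}\label{def:stable}
An algorithm $\A$ on $n$ samples is $\beta$-stable if, for every value of its seed,
\[
|\ell(\A(s),z)-\ell(\A(s'),z)|\le\beta\,d_H(s,s')\qquad\forall s,s'\in\cZ^n,\ z\in\cZ.
\]
\end{definition}

\begin{definition}
For $N\ge n$ and $\beta,\gamma>0$, the price of misspecification is
\[
\Pi=\Pi(n,N,\beta,\gamma,\delta)\triangleq\sup\ \inf_{\B}\ \big[\epsilon(\B,\cP_\gamma,N,\delta)-\epsilon(\A,\cP,n,\delta/2)\big].
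\]
The supremum is over all learning problems with loss in $[0,1]$ and all $\beta$-stable algorithms $\A$ on $n$ samples. The infimum is over all algorithms $\B$ on $N$ samples.
\end{definition}

Thus $\Pi$ is the smallest penalty that a result of the form of \cite[Theorem 10]{MGYA} can have, even if the algorithm may be redesigned. Clearly $0\le\Pi\le1$, and $\Pi$ is non-decreasing in $\gamma$. We denote the fraction of spare samples by
\[
\theta\triangleq1-n/N.
\]

\subsection{Upper bound on the price}\label{sec:upper}

The starting point is the following form of \cite[Theorem 10]{MGYA}. The original statement has a further term of order $\sigma\sqrt{\log(1/\delta)}$, which its coupling argument does not need.

\begin{theorem}[essentially \cite{MGYA}]\label{thm:base}
Let $\ell(w,Z)$ be $\sigma^2$-subgaussian for every $w\in\cW$ under every $\mu\in\cP$, and let $\A$ be $\beta$-stable. Then
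\[
\epsilon(\A,\cP_\gamma,n,\delta)\le\epsilon(\A,\cP,n,\delta/2)+2\sqrt{2\sigma^2\gamma}+\beta\,b\big(n\sqrt{\gamma/2}\big).
\]
\end{theorem}

We now describe a learner $\B$ with integer parameters $m,v,T$. Its first $n+m$ samples form a \emph{pool} $X$, and the next $v$ form a \emph{validation set} $V$. A \emph{pattern} is a sequence $j=(j_{n+m},\dots,j_{n+1})$ with $j_k\in\{1,\dots,k\}$. It acts on the pool as follows. For $k=n+m,\dots,n+1$ in turn, delete the entry in position $j_k$ of the current array, which has length $k$, and if $j_k<k$ move the last entry into the gap. Call the result $X^j\in\cZ^n$.

The learner draws independent uniform patterns $J_1,\dots,J_T$ and computes the candidates $W_i=\A(X^{J_i})$, all with the same seed. It outputs a candidate with the smallest empirical risk on $V$. It uses no knowledge of $\cP$.

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem \ref{thm:base}, let $N\ge n$ and $t/n\le\gamma\le1$. There is an algorithm $\B$ such that
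\[
\epsilon(\B,\cP_\gamma,N,\delta)\le\epsilon(\A,\cP,n,\delta/2)+2\sqrt{2\sigma^2\gamma}+\frac{C\,n\beta\gamma}{\theta+\sqrt\gamma}.
\]
It calls $\A$ at most $\exp\big(Cn\gamma/(\theta+\sqrt\gamma)\big)$ times.
\end{theorem}

The proof is in Section \ref{pf:upper}.

\begin{remark}
A learner who knew the likelihood ratio could discard about $\theta n$ samples and bring the law of the rest within total variation $O(\gamma/\theta)$ of the model. The decisions of such a learner carry only $O(n\gamma/\theta)$ nats of information about the pool, so they can be guessed. Stability is then used a second time: choosing among $T$ guesses costs $O(\beta\log(T/\delta))$, even though the validation set is small.
\end{remark}

The same learner gives a reduction that needs no stability and holds for each individual model. Let
\[
\cP^-_\eta\triangleq\{\nu:\ (1-\eta)\nu\le\mu\text{ for some }\mu\in\cP\}
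\]
be the set of distributions obtained from $\cP$ by removing mass at most $\eta$ and renormalizing.

\begin{theorem}\label{thm:reduction}
Let the loss take values in $[0,1]$, and let $t/n\le\gamma\le1/16$. For every model $\cP$ and every algorithm $\A$, there is an algorithm $\B$ such that
\[
\epsilon(\B,\cP_\gamma,5n,\delta)\le\epsilon(\A,\cP^-_{2\gamma},n,\delta/2)+C\sqrt\gamma.
\]
\end{theorem}

The proof is in Section \ref{pf:reduction}. Conversely, $\cP^-_{\gamma/2}\subseteq\cP_\gamma$, because $-\log(1-\gamma/2)\le\gamma$. In this range, KL misspecification $\gamma$ is therefore equivalent to removal of mass of order $\gamma$, up to constant factors and an additive $O(\sqrt\gamma)$ in the risk.

\subsection{Lower bound on the price}

The next theorem applies to all learners, with no restriction on stability or running time.

\begin{theorem}\label{thm:lower}
Let $N\ge n$ and $\gamma\le1$. Then $\Pi\ge\sqrt\gamma/3$. Moreover, for all $0\le q<p<1$ with $d(q\|p)\le\gamma$,
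\begin{equation}\label{eq:lower}
\Pi\ge\min\big\{1,\ \beta\big(np-Nq-4\sqrt{npt}\big)\big\}.
\end{equation}
Both bounds hold already for finite problems in which $\epsilon(\A,\cP,n,\delta/2)=0$.
\end{theorem}

\begin{corollary}\label{cor:rate}
For all $N\ge n$, $\beta>0$ and $512\,t/n\le\gamma\le1$,
\[
c\,\min\Big\{1,\ \sqrt\gamma+\frac{n\beta\gamma}{\theta+\sqrt\gamma}\Big\}\ \le\ \Pi\ \le\ C\,\min\Big\{1,\ \sqrt\gamma+\frac{n\beta\gamma}{\theta+\sqrt\gamma}\Big\}.
\]
\end{corollary}

Both statements are proved in Section \ref{pf:lower}. In this range of $\gamma$, Theorem \ref{thm:base} (capped at one) has the optimal order as long as the number of spare samples is $O(n\sqrt\gamma)$. Beyond that point the stability term falls in inverse proportion to $\theta$.

\subsection{The exact constant}

\begin{theorem}\label{thm:sharp}
Fix $\delta$, and let $n\to\infty$ with $\gamma\to0$ and $n\gamma\to\infty$.
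\begin{enumerate}
\item[(i)] If $N=n$ and $n\beta\to\infty$, then $\Pi=(1+o(1))\min\{1,\,n\beta\sqrt{\gamma/2}\}$.
\item[(ii)] If $N=\lceil Kn\rceil$ for a fixed $K>1$, and $n\beta\sqrt\gamma\to\infty$, then
\[
\Pi=(1+o(1))\min\Big\{1,\ \frac{n\beta\gamma}{\rho(K)}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{pf:sharp}. In both parts, the condition on $\beta$ says that the stability term dominates $\sqrt\gamma$.

\begin{example}
Let $\beta=n^{-1/2}$ and fix $\delta$. With $N=n$, the price is bounded away from zero already at $\gamma=512\,t/n$. With $N=2n$, it tends to zero if and only if $\gamma=o(n^{-1/2})$. At $\gamma=x/\sqrt n$ it converges to $\min\{1,x/\rho(2)\}$, where $\rho(2)\approx0.797$.
\end{example}

\section{Further lower bounds for stable and efficient learners}\label{sec:further}

One may hope to obtain the improvement of Theorem \ref{thm:upper} while staying in the class of algorithms considered in \cite{MGYA}. The next result rules this out.

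\begin{theorem}\label{thm:stable}
Let $\delta\le1/24$, $C\log(n/\delta)/n\le\gamma\le1$ and $r=\min\{1,n\beta\sqrt\gamma\}$. There are a learning problem with loss in $[0,1]$ and a $\beta$-stable $\A$ with $\epsilon(\A,\cP,n,\delta/2)=0$ for which the following holds. If $N\ge n$ and $\B$ is a $\beta'$-stable algorithm on $N$ samples with
\begin{equation}\label{eq:stablecond}
\beta'\le cr\qquad\text{and}\qquad N\beta'\sqrt\gamma\le cr/\delta,
\end{equation}
then $\epsilon(\B,\cP_\gamma,N,\delta)\ge r/32$.
\end{theorem}

The proof is in Section \ref{pf:stable}. We may take $C\ge1/c$. Then, for $n\beta\sqrt\gamma\le1$ and $\delta\le c$, condition \eqref{eq:stablecond} holds whenever $N\beta'\le n\beta$.

For the computational bound, we call a polynomial-time function $F$ \emph{one-way} if every polynomial-size family of randomized circuits, given $F(k)$ for a uniform $k\in\{0,1\}^d$, finds a preimage with probability tending to zero as $d\to\infty$.

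\begin{theorem}\label{thm:crypto}
Assume that a one-way function exists. Let $\beta,\gamma\in(0,1]$ be rationals computable in time polynomial in $n$, with $n\gamma\ge n^a$ for a fixed $a>0$. There are learning problems, indexed by $n$, with a polynomial-time loss in $[0,1]$, and a polynomial-time $\beta$-stable $\A$ with $\epsilon(\A,\cP,n,e^{-cn\gamma})=0$ for large $n$, for which the following holds. Every polynomial-time $\B$ that uses a polynomial number $N$ of samples satisfies
\[
\epsilon(\B,\cP_\gamma,N,1/2)\ge c\,\min\{1,n\beta\sqrt\gamma\}\qquad\text{for all large }n.
\]
\end{theorem}

The proof is in Section \ref{pf:crypto}.

\begin{example}
Take $\beta=n^{-1/2}$ and $\gamma=n^{-3/4}$ in Theorem \ref{thm:crypto}. By Theorem \ref{thm:upper}, $2n$ samples suffice for excess risk $O(n^{-1/4})$ on $\cP_\gamma$. Every polynomial-time learner has excess risk bounded away from zero.
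\end{example}

\begin{remark}
All our lower bounds are worst-case statements, and a particular model may have a smaller price. We have not determined the price for $n\gamma\ll\log(1/\delta)$, or its exact constant for $\theta\asymp\sqrt\gamma$. Theorem \ref{thm:stable} uses stability for each seed, as in Definition \ref{def:stable}. It does not cover stability on average over the seed.
\end{remark}

\section{Proofs of the results}\label{sec:proofs}

We write $\epsilon_0=\epsilon(\A,\cP,n,\delta/2)$. In the upper bounds, $\mu'\in\cP_\gamma$ is the true law and $\mu\in\cP$ satisfies $D(\mu'\|\mu)\le\gamma$. The parameters of $\B$ never depend on this pair.

\subsection{Proof of Theorem \ref{thm:base}}

The Donsker--Varadhan inequality states that $D(\mu'\|\mu)\ge\E_{\mu'}\phi-\log\E_\mu e^\phi$. Applied to multiples of $\ell(w,\cdot)$, it gives $|L_{\mu'}(w)-L_\mu(w)|\le\sqrt{2\sigma^2\gamma}$. Hence
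\begin{equation}\label{eq:transfer}
\cE_{\mu'}(w)\le\cE_\mu(w)+2\sqrt{2\sigma^2\gamma}\qquad\forall w\in\cW.
\end{equation}
If $\|\nu-\mu\|_{TV}\le\eta$, samples from $\nu^{\otimes n}$ and $\mu^{\otimes n}$ can be coupled so that their Hamming distance is binomial with mean at most $n\eta$. Stability and \eqref{eq:bin} then give
\begin{equation}\label{eq:couple}
\PP_{S\sim\nu^{\otimes n}}\big[\cE_\mu(\A(S))>\epsilon_0+\beta\,b(n\eta)\big]\le\delta/2+e^{-t}.
\end{equation}
By Pinsker's inequality we may take $\nu=\mu'$ and $\eta=\sqrt{\gamma/2}$. Now apply \eqref{eq:transfer}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

We first bound the mass that rejection sampling cannot supply.

\begin{lemma}\label{lem:hockey}
For every $K>1$ and every event $E$, we have $\mu(E)-K\mu'(E)\le D(\mu'\|\mu)/\rho(K)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(K)$ and take $\phi=-K\rho\,\one_E$ in the Donsker--Varadhan inequality. Since $1-e^{-K\rho}=\rho$,
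\[
D(\mu'\|\mu)\ge-K\rho\,\mu'(E)-\log\big(1-\rho\,\mu(E)\big)\ge\rho\big(\mu(E)-K\mu'(E)\big).\qedhere
\]
\end{proof}

The next lemma says that the list of candidates does as well as a rejection sampler. It does not use stability.

\begin{lemma}\label{lem:list}
Let $K>1$, $\kappa=1-1/K$ and $\eta=\gamma/\rho(K)$. Suppose that
\begin{equation}\label{eq:listcond}
\eta\le\frac12,\qquad b\Big((n+m)\Big(1-\frac{1-\eta}{K}\Big)\Big)\le m,
\end{equation}
and let $T=\lceil\exp(8(n+m)\gamma/\kappa+3t)\rceil$. There is a distribution $\nu$ with $(1-\eta)\nu\le\mu$ such that, when the pool is drawn from $\mu'$, every $\cG\subseteq\cW$ satisfies
\[
\PP[W_i\notin\cG\text{ for all }i\le T]\le\PP_{S\sim\nu^{\otimes n}}[\A(S)\notin\cG]+3e^{-t}.
\]
\end{lemma}

\begin{proof}
Let $f$ be the density, with respect to $\mu'$, of the absolutely continuous part of $\mu$. Put
\[
a=\min\{1,f/K\},\qquad\tau=\E_{\mu'}a,\qquad d\nu=\frac a\tau\,d\mu'.
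\]
We have $1-K\tau=\sup_E[\mu(E)-K\mu'(E)]$, which lies in $[0,\eta]$ by Lemma \ref{lem:hockey}. Hence $(1-\eta)/K\le\tau\le1/K$ and $(1-\eta)\nu\le K\tau\nu\le\mu$. Since $\nu$ does not depend on $\A$, it suffices to prove the claim for a fixed seed. Write $\delta_0=\PP_{S\sim\nu^{\otimes n}}[\A(S)\notin\cG]$.

\emph{An ideal pattern.} Independently mark each entry $X_i$ of the pool with probability $a(X_i)$, and let $U$ be the vector of marks. Define a pattern $J^*$ as follows. At each step delete a uniformly chosen unmarked entry, or a uniformly chosen entry if no unmarked one remains. Then $X\to U\to J^*$ is a Markov chain.

The marks are i.i.d.\ Bernoulli$(\tau)$, and the rule treats the original indices symmetrically. So the ordered list of deleted indices is a uniform $m$-tuple of distinct indices. Patterns are in bijection with such tuples, and therefore $J^*$ is uniform.

By \eqref{eq:bin} and \eqref{eq:listcond}, at most $m$ entries are unmarked with probability at least $1-e^{-t}$. On this event all surviving entries are marked. Given $(U,J^*)$, the marked entries are i.i.d.\ with law $\nu$. Hence
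\begin{equation}\label{eq:ideal}
\PP[\A(X^{J^*})\notin\cG]\le\delta_0+e^{-t}.
\end{equation}

\emph{Its dependence on the pool.} Since $\E_{\mu'}f\le1$ and $1-x\le-\log x$,
\[
\E_{\mu'}(\sqrt f-1)^2\le2\,\E_{\mu'}(1-\sqrt f)\le-\E_{\mu'}\log f=D(\mu'\|\mu)\le\gamma.
\]
Consequently,
\[
\mathsf{Var}_{\mu'}(a)\le\frac{\E_{\mu'}(\min\{f,K\}-1)^2}{K^2}\le\frac{(1+\sqrt K)^2}{K^2}\,\gamma\le\frac{4\gamma}K.
\]
Also $\tau(1-\tau)\ge\kappa/(2K)$. Put $\Delta=8(n+m)\gamma/\kappa$. By data processing and independence of the pairs $(X_i,U_i)$,
\begin{equation}\label{eq:chi}
1+\chi^2(P_{XJ^*}\|P_XP_{J^*})\le1+\chi^2(P_{XU}\|P_XP_U)=\Big(1+\frac{\mathsf{Var}_{\mu'}(a)}{\tau(1-\tau)}\Big)^{n+m}\le e^{\Delta}.
\end{equation}

\emph{Guessing.} Let $q(x)$ be the fraction of patterns $j$ with $\A(x^j)\in\cG$, and let $q_0=e^{-\Delta-2t}$. The set
\[
\{(x,j):\ \A(x^j)\in\cG,\ q(x)\le q_0\}
\]
has probability at most $q_0$ under $P_XP_{J^*}$. By Cauchy--Schwarz and \eqref{eq:chi}, it has probability at most $\sqrt{q_0e^\Delta}=e^{-t}$ under $P_{XJ^*}$. Together with \eqref{eq:ideal}, this gives $\PP[q(X)\le q_0]\le\delta_0+2e^{-t}$. Given a pool with $q(X)>q_0$, all $T$ candidates miss $\cG$ with probability at most $e^{-Tq_0}\le e^{-t}$.
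\end{proof}

We now bound the cost of choosing a candidate.

\begin{lemma}\label{lem:val}
Let $\A$ be $\beta$-stable and $v=m\ge1$. With probability at least $1-4e^{-t}$, the output $\hat W$ of $\B$ satisfies
\[
L_{\mu'}(\hat W)\le\min_{i\le T}L_{\mu'}(W_i)+8\beta(\log T+t).
\]
\end{lemma}

\begin{proof}
Fix the pool $x$ and the seed. Suppose that two patterns differ only in coordinate $k$. After that step the two arrays differ in at most two positions, and no later step increases this number. So, for each $z$, the function $j\mapsto\ell(\A(x^j),z)$ changes by at most $2\beta$ when one of its $m$ coordinates changes.

Let $J$ be a uniform pattern and let $Z\sim\mu'$ be independent of it. Define
\[
\varphi(j,z)=\ell(\A(x^j),z)-\E_J\,\ell(\A(x^J),z),\qquad g(j,z)=\varphi(j,z)-\E_Z\,\varphi(j,Z).
\]
Then $|g|\le4m\beta$. The coordinates of $J$ are independent, so McDiarmid's inequality shows that $\varphi(J,z)$ is $m\beta^2$-subgaussian for each $z$. A centered $s^2$-subgaussian variable $Y$ satisfies $\E e^{uY^2/(2s^2)}\le(1-u)^{-1/2}$ for $0\le u<1$. Taking $u=1/8$ gives
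\begin{equation}\label{eq:sq}
\E_J\exp\Big(\frac{\varphi(J,z)^2}{16m\beta^2}\Big)\le2\qquad\forall z\in\cZ.
\end{equation}
Let $\bar g(j)$ be the average of $g(j,\cdot)$ over the $m$ validation points. We use $e^u\le1+u+u^2$ for $|u|\le1$, then $\E_Zg^2\le\E_Z\varphi^2$, and then Jensen's inequality:
\[
\E_V\exp\Big(\pm\frac{\bar g(j)}{4\beta}\Big)\le\Big(1+\frac{\E_Z\,g(j,Z)^2}{16m^2\beta^2}\Big)^m\le\E_Z\exp\Big(\frac{\varphi(j,Z)^2}{16m\beta^2}\Big).
\]
By \eqref{eq:sq}, the average of the right side over $j$ is at most $2$. Markov's inequality and a union bound give $\max_i|\bar g(J_i)|\le4\beta(\log T+t)$ with probability at least $1-4e^{-t}$. Finally, the empirical risk of $W_i$ on $V$ equals $L_{\mu'}(W_i)+\bar g(J_i)$ plus a term that does not depend on $i$. The lemma follows.
\end{proof}

We can now prove the theorem. If $\theta\le20\sqrt\gamma$, let $\B$ run $\A$ on the first $n$ samples. Since $t\le n\gamma\le n\sqrt\gamma$, the last term in Theorem \ref{thm:base} is at most $4n\beta\sqrt\gamma\le84\,n\beta\gamma/(\theta+\sqrt\gamma)$.

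If $\theta>20\sqrt\gamma$, take $\kappa=\theta/20$, $K=1/(1-\kappa)$ and $m=v=\lfloor\theta n/2\rfloor$. Then $n+m+v\le N$. By \eqref{eq:rho} we have $\eta\le\gamma/\kappa\le\kappa\le1/20$, and we also have $1\le t\le\kappa n$. The argument of $b$ in \eqref{eq:listcond} is at most $\frac32n(\kappa+\eta)\le3\kappa n$, and
\[
b(3\kappa n)\le8\kappa n\le\lfloor10\kappa n\rfloor=m.
\]
So Lemma \ref{lem:list} applies, with $\log T\le16n\gamma/\kappa$. Use it with
\begin{equation}\label{eq:G}
\cG=\{w:\ \cE_\mu(w)\le\epsilon_0+\beta\,b(n\eta)\}.
\end{equation}
Since $(1-\eta)\nu\le\mu$ implies $\|\nu-\mu\|_{TV}\le\eta$, inequality \eqref{eq:couple} shows that some candidate lies in $\cG$ with probability at least $1-\delta/2-4e^{-t}$. By Lemma \ref{lem:val} and \eqref{eq:transfer}, with probability at least $1-\delta/2-8e^{-t}=1-\delta$,
\[
\cE_{\mu'}(\hat W)\le\epsilon_0+2\sqrt{2\sigma^2\gamma}+\beta\,b(n\eta)+8\beta(\log T+t).
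\]
The last two terms add up to at most $140\,n\beta\gamma/\kappa$. Since $\kappa\ge(\theta+\sqrt\gamma)/21$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:reduction}}\label{pf:reduction}

For a loss in $[0,1]$, Hoeffding's inequality and a union bound show that, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:hoeff}
L_{\mu'}(\hat W)\le\min_{i\le T}L_{\mu'}(W_i)+\sqrt{2(\log T+t)/v}.
\end{equation}
Take $K=2$, $m=3n$ and $v=n$. Then $\eta\le2\gamma\le1/8$ and $t\le n/16$. The argument of $b$ in \eqref{eq:listcond} is at most $9n/4$, and $b(9n/4)\le3n$. So Lemma \ref{lem:list} applies, with $\log T\le Cn\gamma$ and $\nu\in\cP^-_{2\gamma}$. With probability at least $1-\delta/2-3e^{-t}$, some candidate therefore satisfies $\cE_\nu(W_i)\le\epsilon(\A,\cP^-_{2\gamma},n,\delta/2)$. For every $w$,
\[
\cE_{\mu'}(w)-\cE_\nu(w)\le2\|\nu-\mu'\|_{TV}\le4\gamma+\sqrt{2\gamma}.
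\]
Combining these bounds with \eqref{eq:hoeff} proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:rate}}\label{pf:lower}

\emph{The bound $\sqrt\gamma/3$.} This is the standard no-free-lunch argument. Let $\cZ=\cX\times\{\pm1\}$ with $\cX$ finite, let $\cW=\{\pm1\}^{\cX}$, and use the zero-one loss. Let $\cP$ contain only the uniform distribution, so that a constant algorithm has excess risk zero. For $u\in\cW$, let $\mu_u$ have a uniform $x$ and $\E[y|x]=\sqrt\gamma\,u(x)$. Its $\chi^2$-divergence from the uniform law is $\gamma$, so $\mu_u\in\cP_\gamma$. The excess risk of $w$ is $\sqrt\gamma$ times the fraction of points at which $w\ne u$.

Draw $u$ uniformly. Its values outside the sample are independent fair signs given the output of $\B$. For $|\cX|$ large enough in terms of $N$, the fraction of errors is thus at least $1/3$ with probability at least $3/4$. The same then holds for some fixed $u$.

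\emph{The construction for \eqref{eq:lower}.} We may assume that the right side of \eqref{eq:lower} is positive. Then $Nq\le np$ and $t\le np$. Put $M=np-\sqrt{2npt}$, so that
\begin{equation}\label{eq:gap}
M-b(Nq)\ge np-Nq-4\sqrt{npt}.
\end{equation}
Let $\cX,\cY$ be finite sets, let $Q\ge4n^2/\delta$ be an integer and write $[Q]=\{1,\dots,Q\}$. An example $z$ consists of a point $x\in\cX$, a label vector $y\in\cY^Q$, and a third field. This field is either blank or a \emph{hint}, meaning a pair $(a,\tilde u)\in[Q]\times\cY^{\cX}$. A hypothesis $w$ assigns to each $x$ a set $w(x)\subseteq[Q]\times\cY$ of at most $n$ guesses. The loss charges for having fewer than $M$ correct guesses:
\[
H(w,z)=|\{a:\ (a,y_a)\in w(x)\}|,\qquad\ell(w,z)=\min\{1,\ \beta\,(M-H(w,z))_+\}.
\]
For a tuple $u=(u_1,\dots,u_Q)$ of functions $\cX\to\cY$, define $\mu_{u,p}$ as follows. The point $x$ is uniform and $y_a=u_a(x)$ for all $a$. Independently, the third field is blank with probability $1-p$, and otherwise equals $(a,u_a)$ for a uniform $a$. Let $\cP$ consist of the laws $\mu_{u,p}$ for all $u$.

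\emph{The stable algorithm.} Let $\A$ output
\[
w(x)=\{(a,\tilde u(x)):\ (a,\tilde u)\text{ is a hint in the sample}\}.
\]
In any sample, replacing one example removes at most one guess from $w(x)$ and adds at most one. So $H$ changes by at most one, and $\A$ is $\beta$-stable. Under $\mu_{u,p}$, the sample contains at least $M$ hints with distinct indices, except with probability at most $e^{-t}+n^2/Q\le\delta/2$. The risk is then zero. Hence $\epsilon(\A,\cP,n,\delta/2)=0$.

\emph{An arbitrary learner.} We have $D(\mu_{u,q}\|\mu_{u,p})=d(q\|p)\le\gamma$. The optimal risk under $\mu_{u,q}$ is zero, because $M\le n\le Q$. Draw $u$ uniformly, draw $S'\sim\mu_{u,q}^{\otimes N}$, and let $W=\B(S')$. Call $x$ \emph{lucky} if $(a,u_a(x))\in W(x)$ for some index $a$ that appears in no hint of $S'$.

If $x$ is not a point of $S'$ and $a$ appears in no hint, then $u_a(x)$ is uniform given $(S',W)$. So the expected fraction of lucky points is at most $\zeta=N/|\cX|+n/|\cY|$. With probability at least $1-e^{-t}-\sqrt\zeta$, the sample has at most $b(Nq)$ hints and the lucky fraction is at most $\sqrt\zeta$. In that case $H\le b(Nq)$ at every point that is not lucky, and
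\[
\cE_{\mu_{u,q}}(W)\ge(1-\sqrt\zeta)\min\{1,\ \beta(M-b(Nq))\}.
\]
For small $\zeta$ this event has probability greater than $\delta$, and the same is then true for some fixed $u$. Let $|\cX|,|\cY|\to\infty$ and use \eqref{eq:gap}. This proves Theorem \ref{thm:lower}.

\emph{Proof of Corollary \ref{cor:rate}.} The upper bound follows from $\Pi\le1$ and Theorem \ref{thm:upper} with $\sigma^2=1/4$. For the lower bound, take
\[
s=\min\{1,2(\theta+\sqrt\gamma)\},\qquad p=\frac{\gamma}{2s^2}\le\frac12,\qquad q=(1-s)p.
\]
Then $d(q\|p)\le(p-q)^2/(p(1-p))\le\gamma$. Either $s=1$ or $s\ge2\theta$, and in both cases
\[
np-Nq=np\,\frac{s-\theta}{1-\theta}\ge\frac{nps}2=\frac{n\gamma}{4s}.
\]
The assumption $n\gamma\ge512\,t$ gives $4\sqrt{npt}\le n\gamma/(8s)$. Hence
\[
\Pi\ge\min\Big\{1,\ \frac{n\beta\gamma}{16(\theta+\sqrt\gamma)}\Big\}.
\]
Averaging this with $\Pi\ge\sqrt\gamma/3$ finishes the proof. \qed

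\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

(i) Theorem \ref{thm:base} gives $\Pi\le\sqrt{2\gamma}+\beta\,b(n\sqrt{\gamma/2})=(1+o(1))\,n\beta\sqrt{\gamma/2}$. For the lower bound, take $p=1/2$ and choose $q<p$ with $d(q\|p)=\gamma$. Then $p-q=(1+o(1))\sqrt{\gamma/2}$ and $\sqrt{npt}=o(n\sqrt\gamma)$. Apply \eqref{eq:lower}.

(ii) Fix $1<K_0<K_1<K$, and take $n+m=\lfloor K_1n\rfloor$ and $v=N-n-m$. We use Lemma \ref{lem:list} with $K_0$ in place of $K$. Here $\eta=\gamma/\rho(K_0)\to0$, and the argument of $b$ in \eqref{eq:listcond} equals $m-(K_1/K_0-1+o(1))n$. So \eqref{eq:listcond} holds for large $n$, and $\log T=O(n\gamma)$. With $\cG$ as in \eqref{eq:G}, the inequalities \eqref{eq:transfer}, \eqref{eq:couple} and \eqref{eq:hoeff} yield
\[
\Pi\le\beta\,b(n\eta)+O(\sqrt\gamma)=(1+o(1))\,\frac{n\beta\gamma}{\rho(K_0)}.
\]
The upper bound follows by letting $K_0\uparrow K$ and using $\Pi\le1$.

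For the lower bound, write $\rho=\rho(K)$ and $\omega=1-K(1-\rho)$. By \eqref{eq:rho}, $\omega>0$. Take $q=(1-\rho)p$. Since $\log(1-\rho)=-K\rho$, as $p\to0$ we have
\[
d(q\|p)=p\big[(1-\rho)\log(1-\rho)+\rho\big]+O(p^2)=\rho\omega p+O(p^2).
\]
Choose $p=(1+o(1))\gamma/(\rho\omega)$ with $d(q\|p)=\gamma$. Then $np-Nq\ge np\omega-1=(1+o(1))n\gamma/\rho$, while $\sqrt{npt}=o(n\gamma)$. Apply \eqref{eq:lower}. \qed

\subsection{Proof of Theorem \ref{thm:stable}}\label{pf:stable}

This proof and the next use the same way of building stable algorithms.

\begin{lemma}\label{lem:cone}
Let $\cW=\mathcal K\times[0,R]$ with $\mathcal K$ finite, and let $\ell((k,h),z)=R-h\,\one[z\in E_k]$ for some sets $E_k\subseteq\cZ$. Suppose that the scores $h_k:\cZ^n\to[0,R]$ are $\beta$-Lipschitz for $d_H$, and that at most one score is positive on each sample. Then the algorithm that outputs $(k,h_k(s))$ for a $k$ of largest score is $\beta$-stable.
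\end{lemma}

\begin{proof}
Its loss at $z$ is $R-\max_kh_k(s)\one[z\in E_k]$, which is $\beta$-Lipschitz in $s$.
\end{proof}

\emph{The construction.} Put $\varepsilon=\sqrt\gamma/2$, $d=\lceil64/\varepsilon^2\rceil$ and $R=r/8$. In Lemma \ref{lem:cone}, take
\[
\cZ=\mathcal K=\{\pm1\}^d,\qquad E_k=\{z:\ \langle k,z\rangle\ge\varepsilon d/2\}.
\]
Let $\mu_\vartheta$ be the product law on $\cZ$ with mean $\vartheta$. The model is $\cP=\{\mu_{\varepsilon u}:u\in\{\pm1\}^d\}$, indexed by the vertices of the cube $[-\varepsilon,\varepsilon]^d$. If $\vartheta$ lies on an edge of this cube, the $\chi^2$-divergence of $\mu_\vartheta$ from the nearest vertex is at most $\varepsilon^2/(1-\varepsilon^2)\le\gamma$. So $\cP_\gamma$ contains all the edges.

Let $\Sigma\in\mathbb Z^d$ be the sum of the $n$ samples, and let $\A$ use the scores
\[
h_k=\min\Big\{R,\ \frac\beta2\Big(\min_ik_i\Sigma_i\Big)_+\Big\}.
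\]
By Lemma \ref{lem:cone}, $\A$ is $\beta$-stable. Under $\mu_{\varepsilon u}$, Hoeffding's inequality gives $\min_iu_i\Sigma_i\ge n\varepsilon/2$ except with probability $de^{-n\gamma/32}$. This is at most $\delta/2$ when $C$ is large. The output is then $(u,R)$. It is optimal, because $\langle k,Z\rangle$ is stochastically largest at $k=u$. Hence $\epsilon(\A,\cP,n,\delta/2)=0$.

\emph{Consequences of accuracy.} By Chebyshev's inequality, $|\langle k,Z\rangle-\langle k,\vartheta\rangle|\ge\varepsilon d/4$ has probability at most $1/4$ under $\mu_\vartheta$. On an edge with endpoint $\varepsilon u$ we have $\langle u,\vartheta\rangle\ge3\varepsilon d/4$, so the optimal risk is at most $R/4$. A hypothesis $(k,h)$ with excess risk at most $R/4$ therefore has $h\,\mu_\vartheta(E_k)\ge R/2$. It follows that
\begin{equation}\label{eq:accurate}
h\ge R/2\qquad\text{and}\qquad\langle k,\vartheta\rangle\ge\varepsilon d/4.
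\end{equation}
Suppose for a contradiction that $\epsilon(\B,\cP_\gamma,N,\delta)<R/4=r/32$. Write $\B(s)=(k(s),h(s))$. Then \eqref{eq:accurate} holds with probability at least $1-\delta$ at every point of every edge.

\emph{Consequences of stability.} We may assume $\beta'>0$. Since $h=R-\min_z\ell((k,h),z)$, the function $h(s)$ is $\beta'$-Lipschitz. The sets $E_k$ have equal size. They are distinct, because the sum of the elements of $E_k$ is a positive multiple of $k$. So none of them contains another. If $d_H(s,s')=1$ and $k(s)\ne k(s')$, testing stability at a point of $E_{k(s)}\setminus E_{k(s')}$ gives $h(s)\le\beta'$.

\emph{A random edge.} Choose $u\in\{\pm1\}^d$ and $i\in\{1,\dots,d\}$ uniformly. For $x\in[-\varepsilon,\varepsilon]$, let $S_x$ be an $N$-sample from $\mu_\vartheta$, where $\vartheta$ is $\varepsilon u$ with its $i$th coordinate replaced by $x$. We couple these samples as follows. The other coordinates do not depend on $x$. The $i$th coordinate of the $j$th example equals $+1$ if and only if $\xi_j\le x$, where the $\xi_j$ are i.i.d.\ uniform on $[-1,1]$. We run $\B$ with one seed on all the $S_x$. By \eqref{eq:accurate} at the vertices,
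\[
\frac14-2\delta\le\E\big[u_i\,k_i(S_{\varepsilon u_i})\big]=\frac12\,\E\big[k_i(S_\varepsilon)-k_i(S_{-\varepsilon})\big]\le\PP\big[k(S_\varepsilon)\ne k(S_{-\varepsilon})\big].
\]
As $x$ increases, $S_x$ follows a path $S^0=S_{-\varepsilon},S^1,\dots,S^\Gamma=S_\varepsilon$ that changes one example per step, and $\E\Gamma=N\varepsilon$. By Markov's inequality, the event
\[
k(S^0)\ne k(S^\Gamma),\qquad h(S^0)\ge R/2,\qquad\Gamma\le16N\varepsilon
\]
has probability at least $\frac14-3\delta-\frac1{16}\ge\frac1{16}$.

On this event $k$ changes at some step, so $h(S^j)\le\beta'$ for some $j$. For $c\le1/32$ we have $\beta'\le R/4$. Let $l=\lceil R/(4\beta')\rceil$. Going backwards from $S^j$, the first $l$ samples of the path have $h\le l\beta'<R/2$. All of them exist, since $h(S^0)\ge R/2$.

Finally, let $x$ be uniform on $[-\varepsilon,\varepsilon]$ and independent of everything else. Its rank among the $\xi_j$ in this interval is uniform and independent of their order. So, given the path and the seed, $S_x$ is uniform over the $\Gamma+1$ samples of the path. Since $N\varepsilon\ge1$, we obtain
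\[
\delta\ge\PP[h(S_x)<R/2]\ge\frac1{16}\cdot\frac{R/(4\beta')}{17N\varepsilon}=\frac{r}{4352\,N\beta'\sqrt\gamma}.
\]
This contradicts \eqref{eq:stablecond} when $c<1/4352$. \qed

\subsection{Proof of Theorem \ref{thm:crypto}}\label{pf:crypto}

We use the existence of efficiently decodable, asymptotically good binary codes \cite{J}. There is a constant $\alpha>0$ such that, for every $d$, there is a polynomial-time encoder $\mathsf{Enc}:\{0,1\}^d\to\{\pm1\}^m$ with $m=O(d)$, together with a polynomial-time decoder that corrects any set of fewer than $\alpha m$ errors.

\emph{The construction.} Let $F$ be one-way. We may assume that $a$ is rational. Let $d=\lfloor n^{a/2}\rfloor$, let $\varepsilon\in[\sqrt\gamma/4,\sqrt\gamma/2]$ be a power of two, and let $R=\min\{1,\alpha n\beta\varepsilon/8\}$. For a key $k\in\{0,1\}^d$, an example from $\mu_k$ is a triple $(F(k),i,\xi)$. Here $i$ is uniform on $\{1,\dots,m\}$, and $\xi\in\{\pm1\}$ has conditional mean $\varepsilon\,\mathsf{Enc}(k)_i$. The model consists of the laws $\mu_k$. The hypotheses and the loss are those of Lemma \ref{lem:cone}, with $\mathcal K=\{0,1\}^d$ and $E_k=\{(y,i,\xi):y=F(k)\}$.

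\emph{The stable algorithm.} Let $\Sigma_i$ be the sum of the signs $\xi$ over the examples with index $i$. Put $\lambda=n\varepsilon/(2m)$ and
\[
\Phi_k=\sum_{i=1}^m\big(\lambda-\mathsf{Enc}(k)_i\Sigma_i\big)_+,\qquad h_k=\min\Big\{R,\ \frac\beta2(\alpha m\lambda-\Phi_k)_+\Big\}.
\]
Replacing one example changes $\Sigma$ by at most $2$ in $\ell_1$-norm, so $h_k$ is $\beta$-Lipschitz. If $h_k>0$, fewer than $\alpha m$ indices have $\mathsf{Enc}(k)_i\Sigma_i\le0$. The decoder then returns $k$ on input $\operatorname{sign}(\Sigma)$, where we set $\operatorname{sign}(0)=1$. Thus at most one score is positive, and a largest score can be found in polynomial time. Lemma \ref{lem:cone} gives a polynomial-time $\beta$-stable algorithm $\A$.

Under $\mu_k$, the variable $Y=\mathsf{Enc}(k)_i\Sigma_i$ has mean $2\lambda$ and variance at most $n/m$. Since $(\lambda-Y)_+\le(Y-2\lambda)^2/(4\lambda)$,
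\[
\E\Phi_k\le\frac n{4\lambda}=\frac m{2\varepsilon}\le\frac{\alpha n\varepsilon}8
\]
for large $n$, because $m=o(n\varepsilon^2)$. By McDiarmid's inequality, $\Phi_k\le\alpha n\varepsilon/4$ except with probability $\exp(-\alpha^2n\varepsilon^2/128)$. As $\alpha m\lambda=\alpha n\varepsilon/2$, the output is then $(k,R)$, whose risk is zero.

\emph{Efficient learners.} Let $\mu'_k$ be obtained from $\mu_k$ by making $\xi$ a fair sign. Then $D(\mu'_k\|\mu_k)=-\frac12\log(1-\varepsilon^2)\le\gamma$. Under $\mu'_k$ the optimal risk is zero, and a hypothesis $(k',h)$ has risk $R$ unless $F(k')=F(k)$. Samples from $\mu'_k$ can be generated from $F(k)$ alone. So if $\epsilon(\B,\cP_\gamma,N,1/2)<R$, running $\B$ on such samples inverts $F$ with probability at least $1/2$. Since $n$ is polynomial in $d$, this can happen for only finitely many $n$. Finally, $R\ge c\min\{1,n\beta\sqrt\gamma\}$. \qed

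\end{document}
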